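# Asymptotically tight upper bounds on the algebraic connectivity of sparse graph families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh and Boyd bounded the algebraic connectivity of a family of graphs by maximizing over the convex hull of its Laplacians and exploiting symmetry. For sparse graphs their bound is in general not tight. We refine it into a sequence of finite optimization problems, independent of the number $n$ of nodes, and prove that these are tight as $n\to\infty$ in two settings. For graphs of maximum degree $\Delta$ with linear constraints on the frequencies of neighborhoods in the covering tree (for example, a prescribed degree distribution), the $r$th bound is within $16\Delta/(r+1)$ of the optimum for all large $r$. For graphs with $O(n)$ edges, arbitrary degrees, and upper limits on the numbers of edges between given blocks of nodes, we compute a bound that is attained to within $\epsilon$ once $\epsilon n$ extra edges are allowed. In particular, the limiting maximum algebraic connectivity of graphs with $dn/2$ edges is computable at every rational $d$ at which it is continuous.

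## 1. Introduction

Consider a simple graph $G$ with $n$ nodes, $m$ edges, adjacency matrix $A$ and Laplacian $L$. Its algebraic connectivity is the second smallest eigenvalue of $L$,

$$\lambda_2(G)=\min_{f\text{ nonconstant}}\frac{\sum_{uv\in E}(f_u-f_v)^2}{\operatorname{Var}(f)},\qquad \operatorname{Var}(f)=\min_a\sum_v(f_v-a)^2. \tag{1}$$

For a family $\mathcal G$ containing arbitrarily large graphs, we want to find

$$\lambda^\star=\limsup_{n\to\infty}\ \max\{\lambda_2(G)\mid G\in\mathcal G\text{ has }n\text{ nodes}\}.$$

Ghosh and Boyd [11] bound $\lambda_2$ by its maximum over the convex hull of the Laplacians in $\mathcal G$, and note that only matrices invariant under the symmetries of $\mathcal G$ need be considered. They treat degree constraints, small cuts, non-adjacent subsets and ring structure. When $m=O(n)$, a gap remains in general: for $d$-regular graphs the bound tends to $d$, whereas $\lambda^\star=d-2\sqrt{d-1}$.

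We show that the gap can be closed by symmetrizing over finer classes of nodes and adding local conditions. There are two results.

- *Bounded degrees* (Theorem 1). If the constraints are linear in the frequencies of neighborhoods in the covering tree, our bounds converge to $\lambda^\star$ at an explicit rate. The graphs that approach $\lambda^\star$ satisfy the constraints exactly and can have arbitrarily large girth.
- *Arbitrary degrees* (Theorem 2). For block families with $O(n)$ edges, our bound is attained to within $\epsilon$ at the cost of $\epsilon n$ extra edges inside the blocks. This covers the cut, non-adjacency and ring families of [11], with a fixed number of blocks of linear size and a linear edge budget.

The optimization problems are very large, and we do not obtain closed forms in general. Constraints that require short cycles are not covered.

### 1.1. Previous work

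Fiedler [9] proved that $\lambda_2\le 2m/(n-1)$. For regular graphs, $\lambda^\star$ is determined by the Alon–Boppana bound [18] and Friedman's theorem [10]. For lifts of a fixed graph, the corresponding results are due to Greenberg [12], Marcus, Spielman and Srivastava [16], Hall, Puder and Sawin [13], and Bordenave and Collins [3]. In these works the covering tree is given. Here it is one of the unknowns.

Kolokolnikov [14] asked which graphs with a linear number of edges maximize $\lambda_2$, and compared regular and semi-regular graphs in [15]. His conjecture for $m=2(n-2)$ was recently proved in [5,6,21]. We do not know of an earlier sequence of upper bounds shown to converge to the optimum for a general edge density, degree distribution or block structure.

Several of our tools are borrowed. Realizing neighborhood statistics by matching half-edges goes back to Bowen [4] and Elek [8]; see also [2]. The matrix $H$ of §3 comes from the weighted Ihara–Bass formula [20], with weights taken from the resolvent of the tree as in [1,3]. The appendix uses the random swaps of [17], exterior powers as in [13], and a form of Zirnbauer's color–flavor transformation [22].

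## 2. Our method

### 2.1. Types

Fix $\Delta\ge2$ and a finite set of node labels. The label of a node $v$ specifies its degree $d_v$ and a number $b_v$, with $d_v\le b_v\le\Delta$. It may carry other information, such as a block. We write $L=B-A$, where $B=\operatorname{diag}(b_v)$. We take $b_v=d_v$ in Theorem 1, so that $L$ is the Laplacian; the general case is needed in §4.

Intermediate graphs may have loops and multiple edges. We describe them by half-edges: $A=S^TJS$, where $S_{hv}=1$ if the half-edge $h$ is at $v$, and $J$ is the permutation matrix that matches the half-edges. We let $\beta(G)$ denote the bottom of the spectrum of $L$ on the universal cover of $G$, which is a forest.

The *depth-$j$ type* of a node is the labelled ball of radius $j$ around it in the cover. Let $\mathcal T_j$ be the finite set of all such balls in labelled trees. For $\tau\in\mathcal T_j$, let $L_j(\tau)$ be the principal submatrix of $L$ on the ball. When $L_j(\tau)\succ xI$, let $y_j(\tau,x)$ be the diagonal entry of $(L_j(\tau)-xI)^{-1}$ at the root. This number is nondecreasing in $x$ and in the radius, as long as it is defined.

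The depth-$j$ type $\sigma$ of a half-edge is the ordered pair formed by the near and far branches of its edge in the cover, each cut at depth $j$. Exchanging the branches gives the reversed type $\bar\sigma$. The type $\sigma$ determines the depth-$j$ types $\sigma_1,\sigma_2$ of the two ends. The depth-$(j+1)$ type of a node determines the depth-$j$ types of its half-edges. We will use the following fact.

**(R)** *Assign a tree in $\mathcal T_{j+1}$ to each node, and match the half-edges so that partners have reversed depth-$j$ types. Then every node has its assigned type in the resulting graph.*

To see this, note that the far branch of a half-edge is the near branch of its partner. Its near branch to depth $i$ is built from the label and the far branches, to depth $i-1$, of the other half-edges at the node. The assigned and actual branches both obey this recursion for $i\le j$, so they agree.

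For a measure $p$ on $\mathcal T_{r+1}$, let $w_p(\sigma)$ be the $p$-weighted number of half-edges of depth-$r$ type $\sigma$ at the root. We call $p$ *balanced* if $w_p(\sigma)=w_p(\bar\sigma)$ for all $\sigma$. The type distribution of a finite graph is balanced. Conversely, by (R), every rational balanced distribution is that of a finite multigraph.

### 2.2. The basic bound

Let $\mathcal P$ be a rational polytope of probability distributions on $\mathcal T_\ell$. Let $\mathcal G$ be the family of simple labelled graphs whose depth-$\ell$ type distribution lies in $\mathcal P$, and assume it is nonempty. For $r\ge\ell-1$, a balanced $p$ on $\mathcal T_{r+1}$, and $f:\mathcal T_r\to\mathbf R$, define

$$Q_p(f)=\frac12\sum_\sigma w_p(\sigma)\big(f(\sigma_1)-f(\sigma_2)\big)^2,\qquad \operatorname{Var}_p(f)=\min_a\sum_\tau p(\tau)(f(\tau)-a)^2.$$

Trees are truncated whenever a smaller depth is called for. Let $\nu_r(p)$ be the infimum of $Q_p/\operatorname{Var}_p$ over $f$ with positive variance. Let $\beta_r(p)$ be the least eigenvalue of any $L_r(\tau)$ with $p(\tau)>0$. Our bound is

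$$\bar\lambda_r=\sup\big\{\min(\nu_r(p),\beta_r(p))\ \big|\ p\text{ balanced, with depth-}\ell\text{ marginal in }\mathcal P\big\}. \tag{2}$$

Here $\nu_r$ is the second eigenvalue of the symmetrized Laplacian of [11] on vectors that are constant on each depth-$r$ class. Once the class sizes are fixed, $\beta_r$ is constant and (2) is a semidefinite program. The maximization over class sizes is not convex, but the whole problem is semialgebraic, so $\bar\lambda_r$ can be computed [19].

We claim that every $G\in\mathcal G$ with $n$ nodes satisfies

$$(1-\Delta^{r+1}/n)\,\lambda_2(G)\le\bar\lambda_r. \tag{3}$$

Let $p$ be the type distribution of $G$. By (1), $\lambda_2\le\nu_r(p)$. Also by (1), the principal submatrix on any set $U$ of nodes satisfies

$$L[U]\succeq(1-|U|/n)\,\lambda_2 I. \tag{4}$$

Suppose that $U$ contains all nodes within distance $r$ of a node $v$ of type $\tau$, and that $L[U]\succ xI$. Then

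$$L_r(\tau)\succ xI,\qquad y_r(\tau,x)\le\big((L[U]-xI)^{-1}\big)_{vv}. \tag{5}$$

Indeed, on $U$ we have $(L-xI)^{-1}=\sum_i((B-xI)^{-1}A)^i(B-xI)^{-1}$, a convergent sum of nonnegative weights of walks. Closed walks at the root of $\tau$ project injectively to closed walks at $v$ of the same weight. So the corresponding sum for $\tau$ converges at the root and is no larger, and the Perron–Frobenius theorem gives (5). A ball has at most $\Delta^{r+1}$ nodes, so (3) follows from (4) and (5).

### 2.3. Tightness

Let $T_k$ be the Chebyshev polynomial of degree $k$. We will assume that

$$T_k\big(1+5/(k+1)\big)\ge2\Delta(k+6). \tag{6}$$

This holds for all $k$ beyond an absolute constant times $\log^2\Delta$.

**Theorem 1.** *Let $\mathcal G$ be as in §2.2. If $r\ge2\ell$ and $k=\lfloor r/2\rfloor$ satisfies (6), then*

$$\bar\lambda_r-\frac{16\Delta}{r+1}\ \le\ \lambda^\star\ \le\ \bar\lambda_r .$$

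*This remains true if $\mathcal G$ is restricted to graphs of girth greater than any given number.*

The upper bound is (3). For the lower bound we need two facts about trees, one about lifts, and a rounding procedure.

First, a finite graph $G$ with type distribution $p$ satisfies

$$\beta(G)\ge\beta_r(p)-\Delta/(r+1). \tag{7}$$

To see this, root each tree of the cover and delete every $(r+1)$st layer of edges, with a uniformly random offset. Each remaining piece lies in a ball of radius $r$. The expected change in $f^TLf$ is at most $\sum_{uv}2|f_uf_v|/(r+1)\le\Delta\|f\|^2/(r+1)$.

Second, let $\psi(t)=(\sqrt{1+4t}-1)/2$, which is increasing, concave and at most $t$. Given positive node weights $y$, define $c_h\in(0,1)$ for a half-edge $h$ from $v$ to $u$, and $\Phi_v(y)$, by

$$\frac{c_h}{1-c_h^2}=\sqrt{y_uy_v},\qquad \Phi_v(y)=\frac1{y_v}\Big(1+\sum_{h\text{ at }v}\psi(y_uy_v)\Big). \tag{8}$$

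Note that $c_h^2/(1-c_h^2)=\psi(y_uy_v)$. We have

$$\beta(G)\ge\min_v\big(b_v-\Phi_v(y)\big). \tag{9}$$

This is because, on a rooted tree and with $f_v=\sqrt{y_v}\,x_v$ finitely supported,

$$f^T(\operatorname{diag}\Phi-A)f=x_{\rm root}^2+\sum_{v\text{ child of }u}\frac{(x_v-c_{uv}x_u)^2}{1-c_{uv}^2}\ge0.$$

Third, an $N$-lift replaces each node by a fiber of $N$ copies and each edge by a permutation. It preserves types, and its matrix $L$ acts as $L(G)$ on vectors that are constant on fibers.

**(L)** *For any finite $G$, any $g$ and $\epsilon>0$, and all large $N$, some $N$-lift has girth greater than $g$ and satisfies $L\succeq(\beta(G)-\epsilon)I$ on vectors that sum to zero on every fiber.*

For independent uniform permutations, the spectral statement holds with probability tending to one [3, Theorem 2]. The numbers of cycles of lengths $1,\dots,g$ in the graph generated by the permutations are asymptotically independent Poisson variables [7, Theorem 11]. So with probability bounded away from zero that graph has no such cycle, and then neither does the lift.

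Finally, let $\mathcal V_j$ be the space of vectors that depend only on the depth-$j$ type of a node. Put $E_N=\mathbf 1\mathbf 1^T/N$ and $\epsilon_k=15\Delta/(2k+2)$. We prove the following in §3.

**Rounding claim.** *Let $G$ be a finite labelled multigraph, let $0\le\gamma\le\beta(G)$, and let $k$ satisfy (6). Let $F$ be symmetric with range in $\mathcal V_0$, and suppose that $L+F\succeq\gamma I$ on $\mathcal V_{2k}$. Then, for arbitrarily large $N$, there is a multigraph $G'$ on $N$ copies of the nodes of $G$, in which each copy keeps its depth-$(k+1)$ type and*

$$L(G')+F\otimes E_N\succ(\gamma-\epsilon_k)I. \tag{10}$$

*Moreover, the weights $\hat y_v=y_{k-1}(\tau_v,\gamma-5\Delta/(k+1))$, where $\tau_v$ is the type of $v$, satisfy in $G'$*

$$\Phi_v(\hat y)\le b_v-\gamma+\epsilon_k. \tag{11}$$

The hypothesis on $L+F$ concerns a space whose dimension is bounded independently of the size of $G$, while (10) holds for all vectors.

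To deduce Theorem 1, take a nearly optimal $p$ in (2). The feasible set is a rational polytope, so nearby rational points with the same support are feasible, and they have nearly the same $\nu_r$. We may therefore assume that $p$ is the distribution of a multigraph $G$ on $n_0$ nodes. Put

$$\gamma=\min(\nu_r(p),\beta_r(p))-\Delta/(r+1).$$

If $\gamma\le0$, lifts of $G$ of large girth suffice. Otherwise, (7) lets us apply the claim with $F=\gamma E_{n_0}$. By (9)–(11), both $\lambda_2(G')$ and $\beta(G')$ are at least $\gamma-\epsilon_k$. The lifts of $G'$ given by (L) are simple, belong to $\mathcal G$, and have $\lambda_2\ge\gamma-\epsilon_k-o(1)$. Since $\epsilon_k\le15\Delta/(r+1)$, the theorem follows.

## 3. Rounding

We now prove the rounding claim. For $k\le j\le2k$, put

$$m_j=2k+1-j,\qquad s_j=5\Delta/m_j.$$

### 3.1. Weights from the cover

Fix $s\ge s_k$. On the cover of $G$, let $R=(L-(\gamma-s)I)^{-1}$ and $y_v=R_{vv}$. For an edge $uv$, the inverse of the $2\times2$ block of $R$ on $\{u,v\}$ is a Schur complement. Its off-diagonal entry is $-1$, since no other path joins $u$ to $v$. This gives

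$$R_{uv}=\psi(y_uy_v)=c_{uv}\sqrt{y_uy_v}.$$

The diagonal entries of the equation defining $R$ then read

$$\Phi_v(y)=b_v-\gamma+s. \tag{12}$$

For a half-edge $h$ at $v$, let $\rho_h$ be the fraction of $\|Re_v\|^2$ that lies on the far branch of $h$. Put $\theta_h=\rho_h/(1-\rho_h)$. If $h'$ is the partner of $h$, we have

$$\theta_h\theta_{h'}=c_h^4,\qquad \sum_{h\text{ at }v}\rho_h\le1-\frac{s}{\Delta+s}. \tag{13}$$

For the first statement, note that on the branch containing $u$ we have $Re_v=(R_{uv}/y_u)Re_u$, and symmetrically on the other branch. For the second, $R^2\preceq R/s$ and (12) give $y_v^2/\|Re_v\|^2\ge sy_v\ge s/(\Delta+s)$.

These quantities are nearly local. Let $\delta=1/T_k(1+s/\Delta)$, and define a polynomial $\varphi$ of degree $k-1$ by

$$1-(t-\gamma+s)\varphi(t)=\delta\,T_k\big(1-(t-\gamma)/\Delta\big).$$

It approximates $1/(t-\gamma+s)$ with relative error at most $\delta$ on $[\gamma,\gamma+2\Delta]$. This interval contains the spectrum of $L$ on the cover and on each of its balls. By (6),

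$$8\Delta\delta<s/(\Delta+s). \tag{14}$$

Define $\hat y_v(s)=y_{k-1}(\tau_v,\gamma-s)$. The entry $\varphi(L)_{vv}$ is the same on the ball as on the cover, so

$$\frac{1-\delta}{1+\delta}\,y_v\le\hat y_v(s)\le y_v.$$

By concavity of $\psi$, (12) and (14),

$$\big|\Phi_v(\hat y(s))-(b_v-\gamma+s)\big|\le4\delta(\Delta+s)\le s/2. \tag{15}$$

The spectral theorem on the ball also gives

$$\hat y_v(s)\le1/s,\qquad 1\le\hat y_v(s)/\hat y_v(s')\le s'/s\quad\text{for }s'\ge s. \tag{16}$$

Let $\hat c_h(s)\le c_h$ be defined from $\hat y(s)$ by (8).

Now take $s=s_k$. The unit vectors along $Re_v$ and $\varphi(L)e_v$ are within $2\delta$ of each other. Hence half-edges of the same depth-$(k-1)$ type have values of $\rho$ within $8\delta$. Let $\hat\rho_h$ be slightly more than the largest value of $\rho$ on the type of $h$, and let $\hat\theta_h=\hat\rho_h/(1-\hat\rho_h)$. By (13) and (14),

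$$\hat\theta_h\hat\theta_{h'}>\hat c_h(s_k)^4,\qquad\sum_{h\text{ at }v}\hat\rho_h<1. \tag{17}$$

### 3.2. Matching half-edges

Consider a finite set of nodes with unmatched half-edges, and a set of colors arranged in pairs $\kappa\ne\bar\kappa$. Each half-edge $h$ has a rational probability distribution $\pi_h$ on the colors, and

$$\mu_\kappa:=\sum_h\pi_h(\kappa)=\mu_{\bar\kappa}>0.$$

Each color has numbers $c_\kappa=c_{\bar\kappa}$ and $\rho_\kappa$ in $(0,1)$. All the colors possible for $h$ share the same values $c_h,\rho_h$. Put $\theta=\rho/(1-\rho)$, $C=\operatorname{diag}(c_h)$, and

$$X_{hh'}=\sum_\kappa\frac{\pi_h(\kappa)\pi_{h'}(\bar\kappa)}{\mu_\kappa},\qquad H(X)=I-S^TCX(I+CX)^{-1}S.$$

The matrix $X$ is symmetric and stochastic, and commutes with $C$. If $J$ is a matching that commutes with $C$, the same formula gives

$$H(J)=I+S^TC^2(I-C^2)^{-1}S-S^TC(I-C^2)^{-1}JS. \tag{18}$$

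The following is shown in the appendix.

**Matching claim.** *Suppose that $\sum_{h\text{ at }v}\rho_h\le1$ for all $v$, that $\theta_\kappa\theta_{\bar\kappa}>c_\kappa^4$ for all $\kappa$, and that $H(X)+F\succ0$ for a symmetric matrix $F$. Then, for arbitrarily large $N$, the half-edges of $N$ copies of the nodes can be given possible colors and matched, $\kappa$ with $\bar\kappa$, so that the matching $J$ satisfies $H(J)+F\otimes E_N\succ0$.*

### 3.3. Choosing the depth at random

The natural color for a half-edge is its type. A sharp cutoff at one depth leaves an error that we cannot control, so we spread the cutoff over the depths $k,\dots,2k$.

Each half-edge $h$ of $G$ chooses a random depth, with

$$\mathbf P(\text{depth}\ge j)=\hat c_h(s_j)/\hat c_h(s_k),\qquad k\le j\le2k.$$

Its color consists of the chosen depth $j$, its depth-$j$ type, and an independent fair sign. The paired color has the same depth, the reversed type and the opposite sign. We use the numbers $\hat c_h(s_k)$ and $\hat\rho_h$, which satisfy the first two hypotheses of the matching claim by (17).

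Let $Y_j=\operatorname{diag}\hat y(s_j)$ and $\hat F=Y_k^{1/2}FY_k^{1/2}$. We will show that

$$H(X)+\hat F\succ0. \tag{19}$$

Since (19) is strict, the depth probabilities can then be perturbed to rational numbers, still depending only on the depth-$(k-1)$ type and invariant under reversal.

Let $\mathcal E_j$ be the space of vectors on half-edges that depend only on the depth-$j$ type, and let $\Pi_j$ be the orthogonal projection onto it. With $J$ the matching of $G$, we have

$$J\mathcal E_j=\mathcal E_j,\qquad S\mathcal V_j\subseteq\mathcal E_j,\qquad S^T\mathcal E_j\subseteq\mathcal V_{j+1}. \tag{20}$$

Put $D_k=\Pi_k$, and $D_j=\Pi_j-\Pi_{j-1}$ for $j>k$. Put $C_j=\operatorname{diag}\hat c(s_j)$ and $\Psi_j=C_j^2(I-C_j^2)^{-1}$. The matrices $J$, $C_i$, $D_j$ all commute. From the definition of the colors,

$$X=\sum_j\operatorname{diag}\big(\mathbf P(\text{depth}=j)\big)J\Pi_j,\qquad\text{so that}\qquad CX=\sum_{j=k}^{2k}C_jJD_j.$$

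Using (8), we get

$$H(X)=I+\sum_jS^T\Psi_jD_jS-\sum_jY_j^{1/2}A_jY_j^{1/2},\qquad A_j=S^TJD_jS, \tag{21}$$

where $\|A_j\|\le\Delta$.

Write a vector on the nodes as an orthogonal sum $f=f_k+\dots+f_{2k+1}$. Here $f_k\in\mathcal V_k$, $f_j\in\mathcal V_j\ominus\mathcal V_{j-1}$ for $k<j\le2k$, and $f_{2k+1}\perp\mathcal V_{2k}$. The matrices $B$ and $Y_i^{1/2}$ preserve these layers. By (20),

$$D_jSf=D_jS(f_j+f_{j+1}).$$

Define $g_j=Y_j^{1/2}f_j$ for $j\le2k$, and $g_{2k+1}=0$. Let $g=\sum_jg_j\in\mathcal V_{2k}$ and $u_j=\|g_j\|$.

We start with the first two terms of (21). The vector $S^T\Psi_jD_jSf_j$ lies in $\mathcal V_j$. Indeed, $S^T\Psi_jS$ is diagonal with diagonal in $\mathcal V_k$, and $S^T\Psi_j\Pi_{j-1}$ has range in $\mathcal V_j$ for $j>k$. So there is no cross term between $f_j$ and $f_{j+1}$.

Next, $\Psi_{j-1}\succeq\Psi_j$ and $Sf_j=(D_{j-1}+D_j)Sf_j$ for $k<j\le2k$, while $Sf_k=D_kSf_k$. The two terms therefore contribute at least $\|f\|^2+\sum_{j\le2k}\|\Psi_j^{1/2}Sf_j\|^2$. By (8) and (15), this is at least

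$$g^T(B-\gamma I)g+\frac{5\Delta}2\sum_{j\le2k}\frac{u_j^2}{m_j}+\|f_{2k+1}\|^2. \tag{22}$$

For the last term of (21), write $Y_j^{1/2}f_{j+1}=g_{j+1}+\xi_j$. Since

$$g^TAg=\sum_j(g_j+g_{j+1})^TA_j(g_j+g_{j+1}),$$

the quantity $\sum_jf^TY_j^{1/2}A_jY_j^{1/2}f$ exceeds $g^TAg$ by at most

$$\Delta\sum_j\big(2\|g_j+g_{j+1}\|\,\|\xi_j\|+\|\xi_j\|^2\big). \tag{23}$$

For $j<2k$, (16) gives $\|\xi_j\|\le u_{j+1}/(2m_{j+1})$. Since $m_j\le2m_{j+1}$, the $j$th summand is at most

$$\frac{u_j^2}{m_j}+\frac{5u_{j+1}^2}{4m_{j+1}}.$$

For $j=2k$, (16) gives $\|\xi_j\|^2\le\|f_{2k+1}\|^2/(5\Delta)$, so the summand is at most $u_{2k}^2+2\|f_{2k+1}\|^2/(5\Delta)$. Thus (23) is at most

$$\frac{9\Delta}4\sum_{j\le2k}\frac{u_j^2}{m_j}+\frac25\|f_{2k+1}\|^2.$$

Finally, $f^T\hat Ff=g^TFg$, because $F$ has range in $\mathcal V_0$. Combining these estimates with (22),

$$f^T(H(X)+\hat F)f\ \ge\ g^T(L+F-\gamma I)g+\frac\Delta4\sum_{j\le2k}\frac{u_j^2}{m_j}+\frac35\|f_{2k+1}\|^2.$$

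This is positive for $f\ne0$, which proves (19).

The matching claim now gives a multigraph $G'$. Partners have reversed depth-$k$ types, so depth-$(k+1)$ types are preserved, by (R). Hence (15) holds in $G'$, and with $s=s_k$ it gives (11). By (8) and (18), the new matching $J'$ satisfies

$$H(J')=Y_k^{1/2}\big(\operatorname{diag}\Phi(\hat y)-A(G')\big)Y_k^{1/2},$$

where $Y_k$ is repeated on the copies. So $\operatorname{diag}\Phi(\hat y)-A(G')+F\otimes E_N\succ0$, and (10) follows from (11).

## 4. Graphs with arbitrary degrees

Divide the nodes into $q$ blocks of sizes $\alpha_1n,\dots,\alpha_qn$. The $\alpha_i>0$ are rational, and we consider only those $n$ for which the sizes are integers. Let $m_{ij}$ be the number of edges between blocks $i$ and $j$, for $i\le j$. A *block family* consists of the simple graphs that satisfy finitely many limits

$$\sum_{i\le j}a_{ij}m_{ij}\le a_0n$$

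with nonnegative rational coefficients. One of the limits must be $m\le dn/2$, where $d\ge1$.

**Theorem 2.** *Given a block family $\mathcal G$ and a rational $\epsilon>0$, one can compute a number $\bar\lambda$ such that the following hold for all sufficiently large $n$.*

1. *Every $G\in\mathcal G$ with $n$ nodes has $\lambda_2(G)\le\bar\lambda+\epsilon$.*
2. *Some simple graph with $n$ nodes has $\lambda_2\ge\bar\lambda-\epsilon$, and belongs to $\mathcal G$ after at most $\epsilon n$ edges inside the blocks are deleted. All but a bounded number of its nodes have bounded degree, with bounds independent of $n$.*

Nodes of large degree cannot simply be merged, since the graph must stay simple. We keep nodes of linear degree as they are, and pool the remaining ones subject to one new inequality.

### 4.1. The bound

Choose a rational $\eta>0$ that is small in terms of $\epsilon$, $d$, $q$ and $\min\alpha_i$. All conditions on $\eta$ below are explicit. Put $\Delta_1=\lceil d/\eta\rceil$. Given $\Delta=\Delta_i$, choose $r=2k$ so that (6) holds and $16\Delta/(r+1)\le\eta$, and put

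$$\omega=\frac{\eta}{2\Delta^{r+1}},\qquad K=\lceil d/\omega\rceil,\qquad\Delta_{i+1}=\lceil Kd/\eta\rceil.$$

We define one problem for each $i\le\lceil d/\eta\rceil$. Every block has $K$ *hubs* and one *reservoir*, together called *terminals*. The other nodes are *ordinary*. The label of an ordinary node gives its block, its number $d_v$ of ordinary neighbors, and its number $n_t$ of edges to each terminal $t$. We require $n_t\le1$ for hubs, and $b_v=d_v+\sum_tn_t\le\Delta$. Types refer to the graph on the ordinary nodes.

There are three variables: a balanced measure $p$ on $\mathcal T_{r+1}$, densities $x_{tt'}\ge0$ of edges between terminals (with loops allowed at reservoirs), and $\lambda\in[0,d]$. Both $p$ and $x$ represent counts divided by $n$. An edge between two terminals is *exceptional* if at least one end is a hub. The constraints are as follows.

**(a)** The mass of $p$ is at most $\alpha_j$ on each block $j$, and at least $1-\eta$ in total. The edge densities, which are linear in $(p,x)$, obey the limits of $\mathcal G$. The exceptional edges have density at most $2\eta$.

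**(b)** For all $f:\mathcal T_r\to\mathbf R$ and all real values $z_t$ at the terminals,

$$Q_p(f)+\sum_{\tau,t}p(\tau)n_t(\tau)(f(\tau)-z_t)^2+\sum_{\{t,t'\}}x_{tt'}(z_t-z_{t'})^2\ge\lambda\operatorname{Var}_p(f).$$

**(c)** $L_r(\tau)\succ\lambda I$ whenever $p(\tau)>0$.

**(d)** For each reservoir $t$,

$$\sum_\tau p(\tau)n_t(\tau)\,y_r(\tau,\lambda)\le\deg t,$$

where $\deg t$ is the density of half-edges at $t$.

Let $\bar\lambda$ be the supremum of the values of $\lambda$ feasible in any of these problems, or $0$ if there are none. The problems are semialgebraic, so $\bar\lambda$ is computable [19].

To show part 1, let $G\in\mathcal G$ be large and take $0\le\lambda<(1-\eta)\lambda_2(G)$. By Fiedler's bound, $\lambda\le d$. The degrees sum to at most $dn$. So for some $i\le\lceil d/\eta\rceil$, the nodes with degree in $(\Delta_i,\Delta_{i+1}]$ have total degree at most $\eta n$.

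Use this $i$. Nodes of degree at most $\Delta$ are ordinary. Nodes of degree at least $\omega n$ are hubs, and there are at most $K$ of them. The remaining nodes of each block are merged into its reservoir. At most $\eta n$ nodes are not ordinary, and the number of exceptional edges is at most

$$\eta n+Kdn/\Delta_{i+1}\le2\eta n.$$

This gives (a). Constraint (b) follows from (1), and (c) from (4) and (5).

For (d), let $w$ be one of the nodes merged into a reservoir, and let $N_w$ be its set of ordinary neighbors. Let $U$ consist of the nodes within distance $r$ of $N_w$ in the ordinary graph. Then $|U|+1\le\omega n\Delta^{r+1}+1\le\eta n$, so $L[U\cup\{w\}]\succ\lambda I$ by (4). Taking a Schur complement,

$$\deg w\ \ge\ \mathbf 1_{N_w}^T(L[U]-\lambda I)^{-1}\mathbf 1_{N_w}\ \ge\ \sum_{v\in N_w}y_r(\tau_v,\lambda).$$

The second inequality uses (5) and the nonnegativity of the entries of the inverse. Summing over $w$ gives (d). Thus $(1-\eta)\lambda_2(G)\le\bar\lambda$, which implies part 1.

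### 4.2. Attaining the bound

If $\bar\lambda\le\epsilon$, the empty graph proves part 2. Otherwise take a feasible $(p,x,\lambda)$ with $\lambda\ge\bar\lambda-\eta$. Move $(p,x)$ to a nearby rational point with the same support, still balanced and satisfying (a). If it is close enough, (b) holds with $\lambda-\eta$ in place of $\lambda$, and (d) holds with $\eta$ added to its right side. We proceed in three steps.

*Rounding.* Realize a multiple of $(p,x)$ as a multigraph. Its Laplacian form is

$$Q(f,z)=f^TLf-2f^TPz+z^T\Lambda z,$$

where $f$ is the vector on the ordinary nodes and the columns of $P$ lie in $\mathcal V_0$. The minimum over $z$ is $f^T(L-P\Lambda^\dagger P^T)f$.

Put $\gamma=\lambda-2\eta$ and $F=\gamma E-P\Lambda^\dagger P^T$, where $E$ is the projection onto constants. By (b), (c) and (7), the rounding claim applies, with $\epsilon_k\le\eta$. Attach the resulting graph to the terminals according to its labels, and repeat each edge between terminals $N$ times. This replaces $P\Lambda^\dagger P^T$ by $P\Lambda^\dagger P^T\otimes E_N$. We obtain a multigraph $\Gamma$ with counts $n_1(p,x)$, where $n_1$ is as large as we like. By (10), it satisfies

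$$Q(f,z)\ge(\lambda-3\eta)\operatorname{Var}(f). \tag{24}$$

Add $\lceil2\eta n_1\rceil$ loops at each reservoir. This does not change $Q$.

*Lifting.* Let $\Gamma_0$ be $\Gamma$ with the hubs removed, keeping the full degrees $b_v$ on the diagonal. We apply (9), with the weights $\hat y$ at ordinary nodes and $\zeta=\eta/(\Delta+d+1)$ at reservoirs. At an ordinary node, (11) and $\psi(t)\le t$ give

$$\Phi_v\le b_v-\gamma+\eta+\Delta\zeta\le b_v-\lambda+4\eta.$$

At a reservoir $t$, we have $\Phi_t\le1/\zeta+\zeta b_t+\sum\hat y_v$, where the sum runs over its edges to ordinary nodes. Before rounding, each node satisfies $\hat y_v\le y_r(\tau_v,\lambda)$, and its copies have the same weight. So (d) and the added loops give $\sum\hat y_v\le b_t-3\eta n_1$. Also $b_t\le(d+1)n_1$. Hence $\Phi_t\le b_t-\lambda$ for large $n_1$, and $\beta(\Gamma_0)\ge\lambda-4\eta$.

Fix such an $n_1$, with $n_1\ge2/(\eta\min\alpha_i)$. For large $n$, use (L) to take a simple $M$-lift of $\Gamma_0$, where $M=\lfloor(1-\eta)n/n_1\rfloor$. The hubs are not copied. Each edge from a hub to $\Gamma_0$ is joined to every copy of its other end, and each edge between hubs is repeated $M$ times. Only exceptional edges can now be multiple.

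Let $W$ be the set of copies of ordinary nodes. Every vector is the sum of one that is constant on fibers and one that sums to zero on each fiber and vanishes at the hubs. Both $Q$ and the variance on $W$ split accordingly. By (24) and (L),

$$Q\ge\lambda'\operatorname{Var}_W,\qquad\lambda'=\lambda-5\eta. \tag{25}$$

*Removing exceptional edges.* Block $j$ now has at most $\alpha_jn$ nodes, of which at least $(\alpha_j-3\eta)n$ lie in $W$. Add isolated nodes to make the block sizes exact. At most $3\eta n$ nodes lie outside $W$.

For each node $t\notin W$, let $e_t$ be its number of exceptional edges, so that $\sum e_t\le4\eta n$. Choose disjoint sets $N_t\subseteq W$, each in the block of $t$, with

$$|N_t|=\lceil(e_t+1)/\sqrt\eta\,\rceil.$$

This is possible because their total size is at most $14\sqrt\eta\,n$. Add any missing edges from $t$ to $N_t$, and delete all exceptional edges. The resulting graph is simple. Let $Q'$ be its Laplacian form.

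Given a vector $f$, let $a$ be its mean on $W$. Put $V=\operatorname{Var}_W(f)$ and $V'=\sum_{t\notin W}(e_t+1)(f_t-a)^2$. Averaging the inequality $(f_t-a)^2\le2(f_t-f_v)^2+2(f_v-a)^2$ over $v\in N_t$ gives

$$V'\le2\sqrt\eta\,(Q'+V).$$

The deleted edges contributed at most $2V'$ to $Q$, so $\lambda'V\le Q'+2V'$ by (25). With $u=2(d+2)\sqrt\eta$, we get

$$\lambda'(V+V')\le Q'+u(Q'+V).$$

Since $\operatorname{Var}(f)\le V+V'$, it follows that $\lambda_2\ge\lambda'-(d+1)u$. This is at least $\bar\lambda-\epsilon$ for small $\eta$.

The edges not counted in $(p,x)$ are the lifts of the added loops and the edges added to the sets $N_t$. They all lie inside blocks, and there are at most $(3q\eta+14\sqrt\eta)n\le\epsilon n$ of them. The other edges obey the limits, by (a) and $Mn_1\le n$. Apart from the $qK$ hubs, all degrees are bounded independently of $n$. This proves part 2.

## 5. Examples

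### 5.1. Prescribed degrees

Take $\ell=0$, and let the label of a node be its degree. Theorem 1 then gives $\lambda^\star$ to any accuracy for every rational degree distribution with finite support.

For $d$-regular graphs with $d\ge3$, there is one type, so $\bar\lambda_r=\beta_r$. On radial vectors, the adjacency matrix of the ball is tridiagonal, with off-diagonal entries $\sqrt d,\sqrt{d-1},\dots,\sqrt{d-1}$. Replacing $\sqrt d$ by $\sqrt{d-1}$ and by $\sqrt{2(d-1)}$ gives

$$d-2\sqrt{d-1}\cos\frac\pi{2r+2}\ \le\ \bar\lambda_r\ \le\ d-2\sqrt{d-1}\cos\frac\pi{r+2}.$$

We recover $\lambda^\star=d-2\sqrt{d-1}$. This also shows that the error in Theorem 1 cannot be $o(r^{-2})$ in general. We do not know its true order.

### 5.2. A small cut

Consider $4$-regular graphs with two equal blocks, joined by $n/8$ disjoint edges. The bound of [11] is $1/2$.

Depth-one types distinguish the ends of the cut edges from the other nodes. Give these two kinds of node the values $x$ and $w$ in one block, and $-x$ and $-w$ in the other. This shows that, for $r\ge1$,

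$$\nu_r\le\min_{x,w}\frac{2x^2+3(x-w)^2}{x^2+3w^2}=3-\sqrt7.$$

Equality holds when the ends of cut edges are not adjacent within a block, and each other node has exactly one of them as a neighbor. Since $\beta_r\ge4-2\sqrt3>3-\sqrt7$, we get $\bar\lambda_r=3-\sqrt7$ for all $r\ge1$. Therefore $\lambda^\star=3-\sqrt7\approx0.354$.

### 5.3. Non-adjacent subsets and rings

Both families are given by an edge budget and by limits $m_{ij}\le0$ for certain pairs $i\ne j$. With a fixed number of blocks of linear size and $m=O(n)$, Theorem 2 applies. Its extra edges lie inside blocks, so the graphs it produces have exactly the required non-adjacency or ring structure. Only the edge budget is exceeded, by at most $\epsilon n$.

### 5.4. A given number of edges

Let $\lambda^\star(d)$ be the optimum for graphs with at most $dn/2$ edges. This function is nondecreasing, so it has at most countably many discontinuities. It does have some: it vanishes for $d<2$, while stars give $\lambda^\star(2)\ge1$.

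With a single block, Theorem 2 computes a number $\bar\lambda(d,\epsilon)$ satisfying

$$\lambda^\star(d)-\epsilon\ \le\ \bar\lambda(d,\epsilon)\ \le\ \lambda^\star(d+2\epsilon)+\epsilon.$$

Hence $\lambda^\star(d)$ lies between $\bar\lambda(d-2\epsilon,\epsilon)-\epsilon$ and $\bar\lambda(d,\epsilon)+\epsilon$. At a rational point of continuity $d\ge2$, both ends tend to $\lambda^\star(d)$ as $\epsilon\to0$, so $\lambda^\star(d)$ is computable. Since part 2 of the theorem holds for all large $n$, the maximum algebraic connectivity also converges as $n\to\infty$ at such a point.

## Appendix

We prove the matching claim. Choose a finite set $\Omega$ of copies of the nodes, and color their half-edges so that, in a uniformly chosen copy, the colors are independent with laws $\pi_h$. Color $\kappa$ then appears $M_\kappa=|\Omega|\mu_\kappa$ times. Take $N$ copies of this colored system, and let $J$ be a uniformly random matching of each color with its pair.

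Let $H_t$ denote $H$ with $tC$ in place of $C$. For $0\le t\le1$ and real $u$, define

$$\chi_{t,u}(x)=\mathbf E\det\big(H_t(J)+(F+uI)\otimes E_{|\Omega|N}-xI\big).$$

We show that this polynomial has real roots, and then locate them by evaluating it at $x=0$.

### A.1. Real roots

Call a finitely supported random real symmetric matrix $\Xi$ *stable* if

$$\phi(Z,U)=\mathbf E\det(Z+U^T\Xi U)\ne0$$

for all real $U$ and all complex symmetric $Z$ with $\operatorname{Im}Z\succ0$, of any compatible sizes. Constant matrices are stable.

We claim that stability is preserved if $\Xi$ is conjugated by a transposition $T=I-aa^T$ with some probability, independently of $\Xi$. The new function is a convex combination of $\phi(Z,U)$ and $\phi(Z,TU)$. Put $b=U^Ta$. If $b=0$, then $TU=U$ and there is nothing to prove. Otherwise let the columns of $O$ be an orthonormal basis of $b^\perp$. Then

$$\phi(Z+wbb^T,U)=\phi(Z,U)+w\alpha,\qquad\alpha=\|b\|^2\phi(O^TZO,UO)\ne0.$$

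The left side is nonzero for $\operatorname{Im}w\ge0$, so $\phi(Z,U)/\alpha$ has positive imaginary part. Since $TUO=UO$, the same holds for $\phi(Z,TU)/\alpha$, with the same $\alpha$. So no convex combination vanishes, as claimed.

A uniform permutation is a product of independent random transpositions. Indeed, a uniform element of $S_n$ is obtained by applying $(1\ n)$ with probability $1-1/n$ between two independent uniform elements of $S_{n-1}$. By (18), it follows that $\chi_{t,u}$ has real roots, and that this remains true for any values of the transposition probabilities.

Suppose that all roots of $\chi_{1,0}$ are positive. Its value at $0$ is affine in each probability, so that probability can be moved to $0$ or $1$ without the value vanishing. By continuity, the roots stay positive. Doing this for each probability in turn gives the required matching. It remains to show that the roots of $\chi_{1,0}$ are positive for large $N$.

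### A.2. An integral formula

Take $u$ large, so that $Z=I+F+uI\succ0$, and put

$$K=tC(SZ^{-1}S^T-I),\qquad K_0=tC(SS^T-I).$$

Sylvester's determinant identity gives

$$\det(I+tCX)\det(H_t(X)+F+uI)=\det Z\,\det(I-XK). \tag{26}$$

Put $K_0'=K_0\otimes I_\Omega$ and $K'=K_0'+(K-K_0)\otimes E_{|\Omega|}$. The same identity for the copies reads

$$\det(I+tCJ)\,\chi_{t,u}(0)=\det Z\ \mathbf E\det(I-JK_N), \tag{27}$$

where $K_N=K'\otimes E_N+K_0'\otimes(I-E_N)$. The factor $\det(I+tCJ)$ is positive and does not depend on $J$.

The matrix $J$ enters $\det(I-JK_N)$ linearly through its exterior powers. Consider one pair of colors, each with $M=NM_\kappa$ half-edges. The matching exchanges the two constant vectors. It acts on the two copies of $\mathcal U=\mathbf 1^\perp$ by a uniform permutation and its inverse.

The spaces $\wedge^j\mathcal U$, for $0\le j\le M-1$, are inequivalent absolutely irreducible representations of $S_M$. By Schur orthogonality, the mean of the exterior power of $J$ acts on $\wedge^j\mathcal U\otimes\wedge^l\mathcal U$ as the scalar

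$$\delta_{jl}(-1)^j\Big/\binom{M-1}j.$$

This is also the mean of $w_\kappa^jw_{\bar\kappa}^l$, where

$$w_\kappa=\sigma_\kappa z_\kappa,\qquad w_{\bar\kappa}=-\overline{z_\kappa}/\sigma_\kappa,\qquad\sigma_\kappa=(\theta_\kappa/\theta_{\bar\kappa})^{1/4},$$

and $z_\kappa\in\mathbf C$ has density $(M/\pi)(1+|z|^2)^{-M-1}$. So on the two copies of $\mathcal U$ we may replace $J$ by the scalars $w_\kappa$ and $w_{\bar\kappa}$.

In the system of $\Omega$ copies, let $W$ be diagonal with entry $w_\kappa$ on color $\kappa$. Let $\Pi$ average within each color, and let $\bar J$ average over the paired color. We obtain

$$\mathbf E\det(I-JK_N)=\int g(z)D(z)^{N-1}\prod_{\{\kappa,\bar\kappa\}}\frac{NM_\kappa\,d^2z_\kappa}{\pi(1+|z_\kappa|^2)^{NM_\kappa+1}}, \tag{28}$$

where

$$g(z)=\det\big(I-(\bar J+W(I-\Pi))K'\big),\qquad D(z)=\det(I-WK_0').$$

We also have $g(0)=\det(I-XK)$. To see this, write $\bar J=U\Sigma U^T$, where the columns of $U$ are the normalized indicators of the colors and $\Sigma$ exchanges paired colors. Put $\bar U_{h\kappa}=\pi_h(\kappa)/\sqrt{\mu_\kappa}$. Since $K_0$ has zero diagonal and the colors of distinct half-edges are independent, $U^TK'U=\bar U^TK\bar U$. Finally, $X=\bar U\Sigma\bar U^T$.

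### A.3. The limit

The determinant $D$ is a product over the nodes. With $v_h=tc_hw_h$, where $w_h$ is the variable of the color of $h$, the factor for one node is

$$\prod_h(1+v_h)\Big(1-\sum_h\frac{v_h}{1+v_h}\Big).$$

We claim that its squared modulus is at most $\prod_h(1+|v_h|^2/\theta_h)$. By continuity we may assume $v_h\ne-1$. Substitute $v_h/(1+v_h)=\rho_h(1-\xi_h)$. The claim becomes

$$\Big|1-\sum\rho_h+\sum\rho_h\xi_h\Big|^2\le\prod\big(1-\rho_h+\rho_h|\xi_h|^2\big),$$

and we may assume $\xi_h\ge0$. If $\rho=\rho_1+\rho_2\le1$ and $\rho\xi=\rho_1\xi_1+\rho_2\xi_2$, then

$$\prod_{h=1,2}(1-\rho_h+\rho_h\xi_h^2)-(1-\rho+\rho\xi^2)=\rho_1\rho_2\Big(\frac{(\xi_1-\xi_2)^2}\rho+(\xi_1^2-1)(\xi_2^2-1)\Big).$$

This is at least $\rho_1\rho_2(\xi_1\xi_2-1)^2\ge0$. So we can merge the factors one at a time. For a single factor, the claim is Jensen's inequality.

With $a=\max_\kappa c_\kappa^2/\sqrt{\theta_\kappa\theta_{\bar\kappa}}<1$, we conclude that

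$$|D(z)|\le\prod_{\{\kappa,\bar\kappa\}}(1+a|z_\kappa|^2)^{M_\kappa}. \tag{29}$$

Also, $g$ has degree less than $M_\kappa$ in each of $w_\kappa$ and $w_{\bar\kappa}$. The integrand in (28) is therefore bounded by a constant times

$$\prod_{\{\kappa,\bar\kappa\}}\frac N{(1+|z_\kappa|^2)^2}\Big(\frac{1+a|z_\kappa|^2}{1+|z_\kappa|^2}\Big)^{N-1}.$$

The region where some $|z_\kappa|>1$ contributes an exponentially small amount. On the rest, we substitute $z/\sqrt N$ for $z$ and use dominated convergence.

Since $K_0$ has zero diagonal, $D(z)=1-q_t(z)+O(|z|^3)$, where $q_t$ is a complex-valued quadratic form in the real coordinates of $z$. So (28) tends to $g(0)\Gamma(t)$, where

$$\Gamma(t)=\int\exp\Big(-q_t(z)-\sum M_\kappa|z_\kappa|^2\Big)\prod\frac{M_\kappa\,d^2z_\kappa}\pi.$$

By (29), the real part of the exponent is negative definite. This Gaussian integral is therefore nonzero and continuous in $t$.

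Combining this with (26) and (27), we have

$$\det(I+tCJ)\,\chi_{t,u}(0)\ \longrightarrow\ \Gamma(t)\det(I+tCX)\det\big(H_t(X)+F+uI\big), \tag{30}$$

uniformly for $t\in[0,1]$ and $u$ in a compact interval of large values. Both sides are polynomials in $u$ of degree at most the original number of nodes. By interpolation, (30) holds uniformly for $u$ in any compact interval.

Choose $u_0>0$ so that $H_t(X)+F+u_0I\succ0$ for all $t\in[0,1]$. Move $(t,u)$ along straight lines from $(0,u_0)$ to $(1,u_0)$, and then to $(1,0)$. The right side of (30) does not vanish on this path, so for large $N$ neither does $\chi_{t,u}(0)$. At the start, the matrix defining $\chi$ is deterministic and positive definite. The roots are real and vary continuously, so they are still positive at $(1,0)$. This proves the matching claim.

## References

[1] N. Anantharaman, Some relations between the spectra of simple and non-backtracking random walks, arXiv:1703.03852, 2017.

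[2] C. Bordenave, P. Caputo, Large deviations of empirical neighborhood distribution in sparse random graphs, Probab. Theory Related Fields 163 (2015) 149–222.

[3] C. Bordenave, B. Collins, Eigenvalues of random lifts and polynomials of random permutation matrices, Ann. of Math. 190 (2019) 811–875.

[4] L. Bowen, Periodicity and circle packings of the hyperbolic plane, Geom. Dedicata 102 (2003) 213–236.

[5] C. Chi, J. Wang, J. Zheng, On a conjecture of Kolokolnikov on algebraic connectivity, arXiv:2608.09822, 2026.

[6] S. Cioabă, A. Jayarajan, M. Rajesh Kannan, R. Roy, Maximizing the algebraic connectivity of graphs of given order and size: a proof of a conjecture of Kolokolnikov, arXiv:2608.09879, 2026.

[7] I. Dumitriu, T. Johnson, S. Pal, E. Paquette, Functional limit theorems for random regular graphs, Probab. Theory Related Fields 156 (2013) 921–975.

[8] G. Elek, On the limit of large girth graph sequences, Combinatorica 30 (2010) 553–563.

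[9] M. Fiedler, Algebraic connectivity of graphs, Czech. Math. J. 23 (1973) 298–305.

[10] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195 (2008).

[11] A. Ghosh, S. Boyd, Upper bounds on algebraic connectivity via convex optimization, Linear Algebra Appl. 418 (2006) 693–707.

[12] Y. Greenberg, On the spectrum of graphs and their universal covering, Ph.D. thesis, Hebrew University of Jerusalem, 1995.

[13] C. Hall, D. Puder, W. Sawin, Ramanujan coverings of graphs, Adv. Math. 323 (2018) 367–410.

[14] T. Kolokolnikov, Maximizing algebraic connectivity for certain families of graphs, Linear Algebra Appl. 471 (2015) 122–140.

[15] T. Kolokolnikov, It is better to be semi-regular when you have a low degree, arXiv:2112.14289.

[16] A. Marcus, D. Spielman, N. Srivastava, Interlacing families I: bipartite Ramanujan graphs of all degrees, Ann. of Math. 182 (2015) 307–325.

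[17] A. Marcus, D. Spielman, N. Srivastava, Interlacing families IV: bipartite Ramanujan graphs of all sizes, SIAM J. Comput. 47 (2018) 2488–2509.

[18] A. Nilli, On the second eigenvalue of a graph, Discrete Math. 91 (1991) 207–210.

[19] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

[20] Y. Watanabe, K. Fukumizu, Graph zeta function in the Bethe free energy and loopy belief propagation, Advances in Neural Information Processing Systems 22, 2009.

[21] Z. Zhu, J. Li, Y. Ren, J. Liu, Maximizing algebraic connectivity with $2(n-2)$ edges: the large vertex number case, arXiv:2608.07360, 2026.

[22] M. Zirnbauer, Supersymmetry for systems with unitary disorder: circular ensembles, J. Phys. A 29 (1996) 7113–7136.
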